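# Sharp Performance Limits of Nonlinear Attitude Filters with Vanishing Gains on the Special Orthogonal Group SO(3)

Claude

*Autonomous unpublished manuscript*

**Abstract**—The prescribed performance attitude filters of Hashim, Brown and McIsaac use gains that, after the transient, vanish with the attitude error. This paper determines the cost of that choice when the vector measurements are exact, the gyro has an unknown constant bias, and the angular speed is bounded. For both filters and every admissible nonzero initial error, the smallest nonincreasing bound on the normalized Euclidean distance that holds for all noise-free motions has exact order $t^{-1/4}$. Small gyro noise of amplitude $\sigma$ leaves a worst-case steady-state distance of exact order $\sigma^{1/3}$, even after perfect initialization. For the semi-direct filter, both leading constants are found in closed form. Rescheduling the gains does not improve these orders. From suitable arbitrarily small initial errors, the lower bounds hold for every complementary filter whose two nonnegative scalar gains are at most proportional to the distance near zero, including gains with internal dynamics. The optimal exponents are also found for gains that vanish with any positive power of the distance.

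**Index Terms**—Nonlinear complementary filter, attitude estimation, prescribed performance, dynamic gains, gyro bias, lower bound, convergence rate, SO(3).

## I. Introduction

The attitude of a vehicle is commonly estimated by integrating a rate gyro and correcting the result with vector measurements. Since the gyro is biased, the correction has to drive a bias estimate as well as an attitude estimate. The complementary filters of Mahony, Hamel and Pflimlin [2] do this with two constant gains and are locally exponentially stable. Global exponential convergence is possible if the estimate may leave $\mathbb{SO}(3)$ [3].

Constant gains force a compromise between a fast transient and a quiet steady state, which has motivated gains that depend on the error [4], [5]. Berkane and Tayebi [5] obtained explicit convergence and robustness bounds for such filters, with strictly positive gains and no bias estimator.

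Hashim, Brown and McIsaac [1] brought the prescribed performance method of [6] to this problem. Their semi-direct and direct filters keep the error below a shrinking boundary. The gains are large near that boundary and, after the transient, tend to zero with the error. The boundary settles at a positive value, and convergence beyond it is obtained from Barbalat's lemma without a rate. Pose and stochastic versions followed in [7], [8]. To the author's knowledge, neither the convergence rate nor the noise sensitivity of the filters in [1] has been determined.

This paper determines both, and shows that they are limits of the whole design principle. Vector measurements are exact, as in the theorems of [1], and the angular speed is bounded. The contributions are as follows.

1. If both gains are nonnegative and bounded by a multiple of the $m$th power of the error distance, then, from suitable small initial errors, no gain schedule beats the decay $t^{-1/(2m(m+1))}$ or the noise response $\sigma^{2/((m+1)(2m+1))}$ (Theorem 1).
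2. Static power-law gains attain both orders locally. For isotropic sensor weights they also attain the constants (Theorem 2).
3. Both filters of [1] have the exact orders $t^{-1/4}$ and $\sigma^{1/3}$ from every admissible nonzero initial error (Theorem 3). In terms of the error angle, these orders are $t^{-1/8}$ and $\sigma^{1/6}$.

The lower bound uses a motion that first hides the bias error and then releases it. A spinning body averages the bias error out, so the attitude error and the gains stay small and the bias is learned very slowly. When the spin is reduced, the stored bias error becomes a much larger attitude error. This resembles bursting in adaptive systems [9], although here the bias is observable at all times.

The upper bound estimates dissipation over time windows, as is usual in adaptive estimation [10]. Its sharp constant comes from the idea behind Fáry's inequality [11], [12]: a curve of bounded curvature cannot stay close to a point on average. Sharp polynomial decay for scalar oscillators with degenerate damping is studied in [13], where there is no rotation to optimize over.

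Section II fixes the notation, and Section III formulates the problem. Section IV proves the three theorems. Section V evaluates the constants, and Section VI concludes.

## II. Math Notation

The Euclidean norm and the induced matrix norm are written $\|\cdot\|$. For $x\in\mathbb R^3$, $[x]_\times$ is the matrix of the map $z\mapsto x\times z$, and $\mathbf{vex}$ is the inverse of $[\cdot]_\times$. For $Y\in\mathbb R^{3\times3}$, let
$$\mathcal P_a(Y)=\tfrac12(Y-Y^\top),\qquad \|Y\|_I=\tfrac14\mathrm{Tr}\{\mathbf I_3-Y\}.$$
A rotation $R$ through the angle $\theta$ has normalized Euclidean distance $\|R\|_I=\sin^2(\theta/2)$. Also, $z_+=\max\{z,0\}$, and $\mathrm{sat}$ is the projection of $\mathbb R$ onto $[-1,1]$. The following standard identities are used:
$$
\begin{aligned}
[x\times z]_\times&=zx^\top-xz^\top,\\
Y[x]_\times+[x]_\times Y^\top&=[(\mathrm{Tr}\{Y\}\mathbf I_3-Y^\top)x]_\times,\\
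\mathrm{Tr}\{Y[x]_\times\}&=-2\,\mathbf{vex}(\mathcal P_a(Y))^\top x .
\end{aligned}\tag{1}
$$

## III. Problem Formulation with Prescribed Performance

### A. Attitude Kinematics and Measurements

The attitude $R$ and the gyro output $\Omega_m$ satisfy
$$\dot R=R[\Omega]_\times,\qquad \Omega_m=\Omega+b+\omega,$$
where $b$ is an unknown constant bias and $\omega$ is noise. Fix $\bar\Omega>0$. An input $(\Omega,\omega)$ is *$\sigma$-admissible* if it is piecewise continuous with $\|\Omega\|\le\bar\Omega$ and $\|\omega\|\le\sigma$. The angular acceleration is not restricted.

Known unit vectors $\upsilon_i^{\mathcal I}$ are measured as $\upsilon_i^{\mathcal B}=R^\top\upsilon_i^{\mathcal I}$. As in [1], weights $s_i>0$ are chosen so that
$$M=\sum_i s_i\upsilon_i^{\mathcal B}(\upsilon_i^{\mathcal B})^\top$$
is positive definite with trace $3$. The matrix $\bar M=3\mathbf I_3-M$ has constant extreme eigenvalues $0<\underline\lambda\le\bar\lambda$. A filter that first reconstructs the attitude corresponds to the *isotropic* case $M=\mathbf I_3$, in which $\underline\lambda=\bar\lambda=2$.

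### B. Estimator Structure and Error Criteria

Let $\tilde R=R^\top\hat R$ and $\tilde b=b-\hat b$, and define
$$e=\|M\tilde R\|_I,\qquad \psi=\mathbf{vex}(\mathcal P_a(M\tilde R)),\qquad \beta=\|\tilde b\|.$$
Both $e$ and $\psi$ can be computed from the measurements. Consider the general filter structure of [1],
$$\dot{\hat R}=\hat R[\Omega_m-\hat b-K\psi]_\times,\qquad \dot{\hat b}=\Gamma\psi. \tag{2}$$

The scalar gains $K$ and $\Gamma$ may be any locally Lipschitz functions of time, the measurements, the estimates and an auxiliary state. The auxiliary state may obey any locally Lipschitz differential equation driven by these signals, provided that it has no finite escape time.

**Lemma 1.** Let $(q_0,q)$ be a unit quaternion of $\tilde R$, and let $H=\frac12(\mathrm{Tr}\{M\tilde R\}\mathbf I_3-\tilde R^\top M)$. Then
$$e=\tfrac12q^\top\bar Mq,\qquad \psi=q_0\bar Mq-q\times\bar Mq,\qquad H=\tfrac12\bar M+O(\sqrt e), \tag{3}$$
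$$\tfrac{\underline\lambda}{2}\|\tilde R\|_I\le e\le\tfrac{\bar\lambda}{2}\|\tilde R\|_I,\qquad 2\underline\lambda q_0^2\,e\le\|\psi\|^2\le2\bar\lambda e. \tag{4}$$
Along solutions of (2),
$$
\begin{aligned}
\dot e&=\tfrac12\psi^\top(\tilde b+\omega-K\psi),\\
\dot\psi&=\psi\times\Omega+H(\tilde b+\omega-K\psi),\\
\dot{\tilde b}&=-\Gamma\psi .
\end{aligned}\tag{5}
$$

**Proof.** See Appendix A. These facts are standard; compare [1], [5].

Fix the initial state of the body and the filter. The *performance envelope* is
$$\bar e_\sigma(T)=\sup\{e(t):\ t\ge T,\ (\Omega,\omega)\text{ is }\sigma\text{-admissible}\}.$$
It is the smallest nonincreasing performance function that the filter can guarantee. Its limit $\bar e_\sigma(\infty)$ is the guaranteed steady-state error. By (4), using $\|\tilde R\|_I$ instead of $e$ changes only the constants.

### C. Prescribed Performance

Let $\xi(t)=(\xi_0-\xi_\infty)\exp(-\ell t)+\xi_\infty$, with $\xi_0\ge\xi_\infty>0$ and $\ell>0$. Put $h(t)=\bar\delta\xi(t)$ and $h_\infty=\bar\delta\xi_\infty$, where $\bar\delta>0$. With the choice $\underline\delta=\bar\delta$ made in [1], the transformed error and its derivative with respect to $e$ are
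$$\mathcal E=\operatorname{artanh}(e/h),\qquad \mu=h/(h^2-e^2).$$
Since $1+\mathrm{Tr}\{\tilde R\}=4q_0^2$, the two filters of [1] are (2) with
$$\Gamma=\frac\gamma2\mu\mathcal E,\qquad K=K_0-\frac{\dot\xi}{\underline\lambda\,\xi\,q_0^2},\qquad K_0=\frac{k\mu\mathcal E}{q_0^2}. \tag{6}$$
Here $\gamma,k_w>0$ are the design constants. The semi-direct filter has $M=\mathbf I_3$ and $k=2k_w$. The direct filter has $k=k_w/\underline\lambda$. An initial error is *admissible* if $q_0(0)\neq0$ and $e(0)<h(0)$. The initial bias error is arbitrary.

## IV. Performance Limits of Nonlinear Complementary Filters on SO(3)

Let $m,a,c>0$. They will describe gains of size $K\approx ae^m$ and $\Gamma\approx ce^m$. Define
$$\alpha=\frac1{2m(m+1)},\qquad \kappa=\frac2{(m+1)(2m+1)},\qquad \Psi(z)=\Big(\frac{(m+1)z}{4c}\Big)^{\frac1{m+1}},$$
$$\varrho_1=\frac{\bar\lambda^2}{8\underline\lambda\bar\Omega^2},\quad \varrho_2=\frac{\underline\lambda^2}{8\bar\lambda\bar\Omega^2},\quad \Lambda_1=a\sqrt{2\bar\lambda}\,\varrho_1^{m+\frac12},\quad \Lambda_2=a\sqrt{2\underline\lambda}\,\varrho_2^{m+\frac12},$$
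and, for $j=1,2$,
$$A_j=\Psi\Big((4mc\Lambda_j^2/a)^{-\frac1{2m}}\Big),\qquad B_j=\Psi\Big(\Lambda_j^{-\frac2{2m+1}}\Big). \tag{7}$$
Then $A_1\le A_2$ and $B_1\le B_2$, with equality in the isotropic case.

### A. Lower Bound for Arbitrary Vanishing Gains

**Assumption 1.** There are $e_*>0$, $\ell>0$ and $\nu_0\ge0$ such that, whenever $e\le e_*$,
$$0\le K\le ae^m+\nu(t),\qquad 0\le\Gamma\le ce^m,\qquad \nu(t)=\nu_0\exp(-\ell t).$$

For example, nonnegative $C^2$ functions of $\tilde R$ that vanish at $\mathbf I_3$ satisfy this with $m=1$ and $\nu_0=0$. The error is said to lie in $\mathcal S_\epsilon$ at time $t$ if
$$0<e\le\epsilon,\qquad e^{m+\frac12}/\epsilon\le\beta\le\epsilon\sqrt e,\qquad \nu(t)\le\epsilon e^m.$$

**Theorem 1.** Let Assumption 1 hold and let $\eta\in(0,1)$. There is $\epsilon>0$, depending on the gains only through the constants in Assumption 1, with the following property. If the error lies in $\mathcal S_\epsilon$ at time $t_0$, the input can be continued admissibly in each of these ways.

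(i) For every sufficiently large $T$, without noise, so that $e(t)\ge(1-\eta)A_1T^{-\alpha}$ at some $t\ge T$.

(ii) Without noise, so that $\limsup_{t\to\infty}t^\alpha e(t)\ge(1-\eta)A_1$.

(iii) For every sufficiently small $\sigma>0$ and every $T$, with $\|\omega\|\le\sigma$, so that $e(t)\ge(1-\eta)B_1\sigma^\kappa$ at some $t\ge T$.

(iv) If also $\Gamma\ge c_0e^m$ for $e\le e_*$ and some $c_0>0$, then for every $\sigma\in(0,\epsilon]$, with $\|\omega\|\le\sigma$, so that $e(t)\ge(1-\eta)B_1\sigma^\kappa$ at some $t>t_0$.

When $\nu_0=0$, the theorem applies with $t_0=0$ to an open set of initial errors that accumulates at zero. It also applies to $\tilde R(0)=\mathbf I_3$ with any sufficiently small $\tilde b(0)\ne0$. Indeed, resting for a fixed time $t_0$ gives $\psi(t_0)=\frac{t_0}2\bar M\tilde b(0)+o(\beta(0))$, so the error is in $\mathcal S_\epsilon$ if $t_0$ is a large multiple of $1/\epsilon$.

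**Proof.** Below, $C$ denotes positive constants that depend only on $m,a,c,\bar\Omega,\underline\lambda,\bar\lambda$. It suffices to take $\eta$ small and to obtain the factor $1-C\eta$. Choose $s_0$, $\epsilon_1$ and $\epsilon$ in that order, each sufficiently small in terms of $\eta$, the data and the preceding choices. Put
$$u=\frac\psi{\|\psi\|},\quad v=\frac{\tilde b}\beta,\quad s=u^\top v,\quad y=\frac e{\beta^2},$$
$$x=(1+\eta)a\sqrt{2\bar\lambda}\,e^{m+\frac12},\qquad g=\frac x\beta .$$
As long as $\nu\le2\epsilon e^m$ and $e\le e_*$, Assumption 1 and (4) give
$$K\|\psi\|<x,\qquad \Gamma\|\psi\|\le(c/a)x. \tag{8}$$
Under (8), each stage below satisfies $|\dot e|\le Cs_0e\le(\ell/m)e$. Hence $\nu/e^m$ does not increase, and (8) persists by continuity.

*Step 1: Initial turn.* Set $\omega=0$, and spin at the constant rate $\bar\Omega$ about an axis perpendicular to $u(t_0)$ and $v(t_0)$. By (5), over a time $2\pi/\bar\Omega$,
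$$\frac{|\dot e|}e+\|\dot u-u\times\Omega\|\le C(y^{-1/2}+K),\qquad \frac{\|\dot{\tilde b}\|}\beta\le Cg.$$
Both right sides tend to zero with $\epsilon$. So $u$ makes nearly a full turn while $v$ hardly moves, and $s$ takes both signs. End the turn at a time when $s=0$.

*Step 2: Steering $s$.* From now on use inputs of the form
$$\Omega=w\frac{v\times u}{\|v\times u\|},\qquad \omega=nu,\qquad |w|\le\bar\Omega,\quad 0\le n\le3x.$$
Since $\|v\times u\|=\|v-su\|=\sqrt{1-s^2}$, equations (5) yield
$$\dot e=\tfrac12\|\psi\|(\beta s+n-K\|\psi\|),\qquad \dot\beta=-\Gamma\|\psi\|s, \tag{9}$$
$$\dot y=\frac{\|\psi\|}{2\beta^2}\big[(1+4y\Gamma)\beta s+n-K\|\psi\|\big], \tag{10}$$
$$\dot s=\sqrt{1-s^2}\,(w+D),\qquad |D|\le\|H\|\Big(\frac{\beta+n}{\|\psi\|}+K\Big)+\frac{\Gamma\|\psi\|}\beta .$$
Consider the region
$$\mathcal D=\{e\le\epsilon_1,\ g\le\epsilon_1,\ y\ge(1+\eta)\varrho_1\}.$$
In $\mathcal D$, Lemma 1 gives $\|H\|\beta/\|\psi\|\le(1+o(1))\bar\Omega\sqrt{\varrho_1/y}$ as $\epsilon_1\to0$, and the other terms of $D$ are $o(1)$. Therefore
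$$|D|\le(1-\eta/4)\bar\Omega. \tag{11}$$
If also $|s|\le2s_0$, then by (9) the logarithmic derivatives of $e,\beta,x,y,g$ are at most $Cs_0$ in absolute value.

Let $\varsigma(t)=\beta(t_0)^{2m+1}\exp(t_0-t)$. Given a reference $F(t,e,\beta)$ with $|F|\le s_0$ and $|\dot F|\le Cs_0$, set
$$w=\bar\Omega\,\mathrm{sat}\big(1-2(s-F)/\varsigma\big).$$
By (11), $\dot s\ge\eta\bar\Omega/5$ just below $F$, and $\dot s\le-\eta\bar\Omega/5$ just above $F+\varsigma$. Since $s_0$ is small compared with $\eta$, the band
$$F\le s\le F+\varsigma \tag{12}$$
is invariant while the state is in $\mathcal D$. This feedback is locally Lipschitz and does not involve the gains. The closed loop therefore has a unique solution, and recording $\Omega$ and $\omega$ along it gives the required input.

Start with $F=0$. To pass from one reference to the next, interpolate linearly between them over one unit of time with $n=0$. Such a transition changes $e,\beta,y,g$ by factors between $1-Cs_0$ and $1+Cs_0$. Let $\chi(y)$ equal $1$ for $y\le(1+2\eta)\varrho_1$, equal $0$ for $y\ge(1+4\eta)\varrho_1$, and be linear in between. All references below meet the bounds on $F$ and $\dot F$, because $|\chi'|\le C/\eta$ and $g\le\epsilon_1\le\eta s_0$.

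*Step 3: Descent.* Take $F=-s_0$ and $n=0$. Then $s\le-s_0/2$. By (9) and (10), $e$ decreases, $\beta$ does not decrease, and $\dot y\le-s_0/C$. Stop when $y=(1+3\eta)\varrho_1$. The state has remained in $\mathcal D$. After the next transition, at a time $t_1$,
$$(1+2\eta)\varrho_1<y<(1+4\eta)\varrho_1,\qquad \beta(t_0)/2\le\beta\le C\sqrt\epsilon .$$

*Step 4: Hiding.* Take
$$F=\chi(y)\frac{(x-\sigma)_+}\beta,\qquad n=\chi(y)\min\{x,\sigma\},$$
with $\sigma=0$ in the noise-free case. Since $s\ge0$, $\beta$ does not increase.

At $y=(1+2\eta)\varrho_1$ we have $\beta s+n\ge x>K\|\psi\|$, so $\dot y>0$. For $y$ between $(1+4\eta)\varrho_1$ and $(1+5\eta)\varrho_1$, we have $n=0$ and $s\le\varsigma$, so $\dot y\le C\varsigma$. The integral of $\varsigma$ tends to zero with $\epsilon$. Thus, for as long as this stage is run,
$$(1+2\eta)\varrho_1\le y\le(1+5\eta)\varrho_1 .$$
It follows that the state stays in $\mathcal D$, and that $x\le\Lambda\beta^{2m+1}$ with $\Lambda=(1+C\eta)\Lambda_1$. By (8), (9) and (12),
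$$\frac{d}{dt}\ln\beta\ge-\frac ca\,\frac{x(x-\sigma)_+}{\beta^2}-\varsigma. \tag{13}$$

If $\sigma=0$, then $Z=\beta^{-4m}$ satisfies $\dot Z\le4mc\Lambda^2/a+4m\varsigma Z$. Hence, for all large $T$,
$$\beta(T)^2\ge(1-C\eta)(4mc\Lambda_1^2T/a)^{-\frac1{2m}}. \tag{14}$$

If $\sigma>0$, the first term in (13) vanishes whenever $\Lambda\beta^{2m+1}\le\sigma$. Hence, provided that $\sigma\le\Lambda(\beta(t_0)/2)^{2m+1}$, for all $T\ge t_1$,
$$\beta(T)^2\ge(1-C\eta)(\sigma/\Lambda_1)^{\frac2{2m+1}}. \tag{15}$$

*Step 5: Release.* At time $T$, begin the transition to $F=s_0$ and $n=0$. Let $\beta_1$ be the value of $\beta$ after the transition, and let $e_1=\Psi((1-\eta)\beta_1^2)$. At this point $e\le C\beta_1^2<e_1$. We claim that $e$ reaches $e_1$.

As long as $e\le e_1$ and $\beta^2\ge\eta\beta_1^2/2$,
$$g\le C\eta^{-1/2}\beta_1^{\frac m{m+1}}\le\min\{\epsilon_1,\eta s_0/4\}. \tag{16}$$
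Then (8) and (9) give $2\dot e\ge(1-\eta/4)\|\psi\|\beta s>0$. So $y$ increases, the state stays in $\mathcal D$, and
$$-\frac d{dt}\beta^2=2\Gamma\|\psi\|\beta s\le\frac{4ce^m\dot e}{1-\eta/4}.$$
Integration gives
$$\beta_1^2-\beta^2\le\frac{1-\eta}{1-\eta/4}\,\beta_1^2<(1-\eta/2)\beta_1^2 .$$
The condition on $\beta$ therefore never fails. Since $\dot e$ is bounded below by a positive constant, $e$ reaches $e_1$ in finite time. Together with (14) and (15), this proves (i) and (iii).

For (ii), run Step 4 without noise. If $\beta$ has a positive limit, stay in that stage forever; then $e\ge\varrho_1\beta^2$ is bounded away from zero. Otherwise, release at a time so late that (14) holds and $\beta_1$ is very small. At the end of the release, both $e^{m+1/2}/\beta$ and $\beta/\sqrt e$ are $O(\beta_1^{m/(m+1)})$. The error is then in $\mathcal S_\epsilon$ again, and the construction can be repeated indefinitely.

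*Step 6: Pumping.* For (iv), replace Step 4 by
$$F=-\eta g,\qquad n=(1+2\eta)\chi(y)x,$$
and run this stage until $(1+2\eta)x\ge\sigma$, which may hold at once. Since $g\ge\beta^{2m}/C$ and $\beta\ge\beta(t_0)/2$, we have $\varsigma\le\eta g/2$. Thus $-\eta g\le s\le-\eta g/2$.

At $y=(1+2\eta)\varrho_1$ we have $4y\Gamma\le1$, so the bracket in (10) is at least $x-K\|\psi\|>0$. At $y=(1+4\eta)\varrho_1$ the bracket is negative. Hence $y$ stays between these two values. Since $x\le\sigma\le\epsilon$ while the stage runs, the state stays in $\mathcal D$.

Because $\Gamma\ge c_0e^m$, $\beta$ grows at a rate bounded away from zero, so the stage ends in finite time. At its end the inequality in (15) holds, and Step 5 completes the proof. ∎

### B. Matching Upper Bound

**Assumption 2.** There are a function $U(t,e)\ge c_1e^{m+1}$, with $c_1>0$, and a signal $K_0\in[0,K]$ such that $V=\beta^2+U$ satisfies
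$$\dot V\le2\Gamma\|\psi\|(\sigma-K_0\|\psi\|) \tag{17}$$
for all $\sigma$-admissible inputs. As $e\to0$ and $t\to\infty$, uniformly in all other arguments,
$$K\to0,\qquad K_0\sim ae^m,\qquad \Gamma\sim ce^m,\qquad U\sim\frac{4c}{m+1}e^{m+1}.$$

By (5), the static gains $K=K_0=ae^m$ and $\Gamma=ce^m$ satisfy this assumption with $U=4ce^{m+1}/(m+1)$.

**Theorem 2.** Under Assumption 2, there are $V_*>0$ and $t_*\ge0$ with the following property. Suppose that, for some $\sigma_0>0$ and $T_0$, every $\sigma_0$-admissible input gives $V(t_1)\le V_*$ at some $t_1\in[t_*,T_0]$. Then
$$\limsup_{T\to\infty}T^\alpha\bar e_0(T)\le A_2,\qquad \limsup_{\sigma\to0}\sigma^{-\kappa}\bar e_\sigma(\infty)\le B_2 .$$
For the static gains one may take $t_*=0$, so the bounds hold for all sufficiently small initial errors.

Thus the exponents in Theorem 1 are optimal. In the isotropic case the constants are optimal as well, so no schedule allowed by Assumption 1 improves on the static gains to leading order.

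**Proof.** Fix a small $\eta$ and put $X=ae^m\|\psi\|$. For small $V$ and large $t$, (17) gives
$$\dot V\le\frac{2c}aX\big((1+\eta)\sigma-(1-\eta)X\big)\le C\sigma^2. \tag{18}$$
Let $L$ be large, and write $\langle\cdot\rangle$ for the average over $[t,t+L]$. We claim that if $t$ is large, $V_0=V(t)>0$ is small and $\sigma\le\Lambda_2V_0^{m+1/2}$, then
$$\langle\|\psi\|\rangle\ge(1-\eta)\frac{\underline\lambda}{2\bar\Omega}\sqrt{V_0}. \tag{19}$$
Here $L$ depends on $\eta$, and $o(\cdot)$ refers to $V_0\to0$ and $t\to\infty$ with $L$ fixed.

By (18), $V\le2V_0$ on the window. We may assume $\langle\|\psi\|\rangle\le\underline\lambda\sqrt{V_0}/(2\bar\Omega)$. Let $S$ be the maximum of $\|\psi\|$ on the window. By (5), $\|\psi\|$ is Lipschitz there with constant $C\sqrt{V_0}+o(S)$. Averaging over a subinterval of length $\sqrt L$ that contains a maximum point gives
$$S\le\sqrt L\,\langle\|\psi\|\rangle+\sqrt L\,\big(C\sqrt{V_0}+o(S)\big),$$
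so $S\le C\sqrt{LV_0}$.

Consequently $e=O(V_0)$ on the window, $U=o(V_0)$, and $\beta(t)^2=(1-o(1))V_0$. Moreover, $\tilde b$ varies by $o(\sqrt{V_0})$. For the fixed vector $v=\tilde b(t)/\beta(t)$, (3) and (5) give
$$v^\top\dot\psi\ge\big(\tfrac12\underline\lambda-o(1)\big)\sqrt{V_0}-\bar\Omega\|\psi\| .$$
The average of the left side is at most $2S/L\le C\sqrt{V_0/L}$. This proves (19) when $L$ is large enough.

By (4), $X\ge(1-\eta)a\sqrt{2\underline\lambda}\,(\|\psi\|^2/2\bar\lambda)^{m+1/2}$ on the window. Jensen's inequality and (19) then give
$$\langle X\rangle\ge(1-C\eta)\Lambda_2V_0^{m+\frac12}.$$
Since $\langle X^2\rangle\ge\langle X\rangle^2$, integrating (18) yields
$$V(t+L)-V_0\le\frac{2cL}a\langle X\rangle\big((1+\eta)\sigma-(1-\eta)\langle X\rangle\big). \tag{20}$$

If $\sigma=0$, then $V$ is nonincreasing. By (20) and the convexity of $z\mapsto z^{-2m}$,
$$V(t+L)^{-2m}\ge V(t)^{-2m}+(1-C\eta)\,4mc\Lambda_2^2L/a ,$$
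unless $V$ has already reached zero. Iterating gives
$$V(T)\le(1+C\eta)(4mc\Lambda_2^2T/a)^{-\frac1{2m}}$$
for all large $T$, uniformly over the motions.

If $\sigma>0$ is small, let $V_\sigma=((1+C'\eta)\sigma/\Lambda_2)^{2/(2m+1)}$ with $C'$ large enough. On a window that starts with $V\ge V_\sigma$, (20) shows that $V$ decreases by at least $2cL\eta\sigma^2/a$. On any window, $V$ rises by at most $CL\sigma^2$. Hence $V\le V_\sigma+2CL\sigma^2$ after a time that does not depend on the input. Note that $\sigma^2=o(V_\sigma)$ as $\sigma\to0$.

Define $V_*$ and $t_*$ by this argument for one fixed $\eta$. For small $\sigma$, all trajectories then reach, in a uniform time, the smaller region required by any smaller $\eta$. Since $e\le(1+o(1))\Psi(V)$, letting $\eta\to0$ completes the proof. ∎

### C. Semi-direct and Direct Filters with Prescribed Performance

**Theorem 3.** Consider either filter (6), with any admissible initial error. Define the constants (7) with
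$$m=1,\qquad a=k/h_\infty^2,\qquad c=\gamma/(2h_\infty^2).$$
The solution exists for all time under every admissible input, and the following statements hold.

(i) If $(\tilde R(0),\tilde b(0))\ne(\mathbf I_3,0)$, then
$$A_1\le\liminf_{T\to\infty}T^{1/4}\bar e_0(T)\le\limsup_{T\to\infty}T^{1/4}\bar e_0(T)\le A_2 .$$
Moreover, a single noise-free motion gives $\limsup_{t\to\infty}t^{1/4}e(t)\ge A_1$.

(ii) For every admissible initial error, including zero,
$$B_1\le\liminf_{\sigma\to0}\sigma^{-1/3}\bar e_\sigma(\infty)\le\limsup_{\sigma\to0}\sigma^{-1/3}\bar e_\sigma(\infty)\le B_2 .$$
Moreover, for each $\eta>0$ and all small $\sigma$, a single $\sigma$-admissible input gives $\limsup_{t\to\infty}e(t)\ge(1-\eta)B_1\sigma^{1/3}$.

For the semi-direct filter, $e=\|\tilde R\|_I$ and the bounds coincide:
$$\bar e_0(T)\sim\frac{\sqrt2\,h_\infty^2\,\bar\Omega^{3/2}}{(k_w\gamma^3\,T)^{1/4}},\qquad \bar e_\sigma(\infty)\sim\frac{\bar\Omega}{\sqrt\gamma}\Big(\frac{2h_\infty^5\,\sigma}{k_w}\Big)^{1/3}. \tag{21}$$

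The asymptotic convergence established in [1] therefore holds at exactly this worst-case rate.

**Proof.** Constants may now depend on the filter and on its initial state.

*Step 1: Dissipation and existence.* Let $V=\beta^2+\gamma\mathcal E^2$, a multiple of the Lyapunov function in [1]. Since $\dot{\mathcal E}=\mu(\dot e-e\dot\xi/\xi)$, (5) gives
$$\dot V=2\Gamma\big(\psi^\top\omega-K\|\psi\|^2-2e\dot\xi/\xi\big). \tag{22}$$
By (4) and (6), $(K-K_0)\|\psi\|^2\ge-2e\dot\xi/\xi$, so (17) holds. The remaining parts of Assumption 2 follow from $\mathcal E\ge e/h(0)$, $\mathcal E\sim e/h_\infty$ and $\mu\sim1/h_\infty$.

Next, $\Gamma/K_0\le\gamma/(2k)$ and $\mu\mathcal E\ge e/h(0)^2$. Young's inequality in (17), together with (4), gives
$$\dot V\le C\sigma^2-e^3/C. \tag{23}$$
On finite intervals, therefore, $\beta$ is bounded and $e$ stays away from $h$.

Applying the first equation of (5) to $\|\tilde R\|_I=1-q_0^2$, with the correction $K\psi$ unchanged, and using (3), we get
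$$\frac d{dt}q_0^2=-q_0q^\top(\tilde b+\omega)+2Kq_0^2e\ge-|q_0|(\beta+\sigma)+\frac{2ke^2}{h(0)^2}.$$
This is positive for small $|q_0|$, because $e\ge\underline\lambda(1-q_0^2)/2$. So $q_0$ stays away from zero, and the solution is global.

*Step 2: Upper bounds.* Let $T_0$ be large and $\sigma_0=T_0^{-1/2}$. By (23) and (5), for every $\sigma_0$-admissible input,
$$V\le C,\qquad \dot e\le C\quad\text{on }[0,T_0],\qquad \int_0^{T_0}e^3\,dt\le C,$$
with $C$ independent of $T_0$. Hence $\int e^3\,dt\le C/T_0$ over some interval $[t_1-1,t_1+1]\subset[T_0/2,T_0]$.

Since $\dot e\le C$, it follows that $e=o(1)$ on $[t_1,t_1+1]$ as $T_0\to\infty$, uniformly over the inputs. On this interval the gains are bounded, $\psi=o(1)$, and $\tilde b$ varies by $o(1)$. Integrating the equation for $\psi$ in (5) against $\tilde b(t_1)$ gives $\beta(t_1)=o(1)$. Thus $V(t_1)\le V_*$ for large $T_0$, and Theorem 2 yields both upper bounds.

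*Step 3: Reaching $\mathcal S_\epsilon$.* Both $\mu$ and $\mathcal E$ decrease as $h$ increases. So, for each $\eta>0$, Assumption 1 holds with $(1+\eta)a$ and $(1+\eta)c$ in place of $a$ and $c$. Also $\Gamma\ge c_0e$ with $c_0=\gamma/(2h(0)^2)$.

We claim that if the body rests without noise from a nonzero error, the error lies in $\mathcal S_\epsilon$ at arbitrarily late times, for every $\epsilon>0$.

By Step 2, $V\to0$, and by uniqueness of solutions, $V>0$. For large $t$, (22) gives
$$\dot V\ge-Ce^2(e+\nu)\ge-CV^{3/2}-C\nu V .$$
Since $\nu$ is integrable, $V\ge1/(Ct^2)$.

Consider the closed sets $\mathcal A=\{\beta\ge\epsilon\sqrt e\}$ and $\mathcal B=\{\epsilon\beta\le e^{3/2}\}$. They have no small nonzero error in common. If the trajectory eventually remained in their union, it would therefore remain in one of them. Take a late interval $[t,t+L]$, with $L$ a large multiple of $1/\epsilon$.

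- In $\mathcal A$, we have $\|\psi\|\le C\beta/\epsilon$ and $\|\dot{\tilde b}\|=o(\beta)$. Thus $\tilde b$ is constant up to a relative error $o(1)$. By (5), $\psi$ changes by at least $\underline\lambda L\beta(t)/4$, which contradicts the bound on $\|\psi\|$.
- In $\mathcal B$, we have $\|\dot\psi\|=o(\|\psi\|)$. Thus $\psi$ is constant up to a relative error $o(1)$. Then $\tilde b$ changes by at least $Le(t)^{3/2}/C$, which contradicts $\beta\le e^{3/2}/\epsilon$.

So the error is outside $\mathcal A\cup\mathcal B$ at arbitrarily late times. At those times $e\ge V/C\ge1/(Ct^2)$, and hence eventually $\nu\le\epsilon e$. This proves the claim.

*Step 4: Lower bounds.* Step 3 and Theorem 1(i) give the lower bound in (i), since $\eta$ is arbitrary. For the single motion, alternate periods of rest with the maneuver of Theorem 1(i), letting $\eta\to0$ along the sequence.

For (ii), first apply a short noise pulse if the initial error is zero. Then alternate periods of rest with the maneuver of Theorem 1(iv). The level $(1-C\eta)B_1\sigma^{1/3}$ is reached at arbitrarily late times.

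Finally, the semi-direct filter has $a=2k_w/h_\infty^2$ and $\Lambda_1=\Lambda_2=a/(4\bar\Omega^3)$. Substituting in (7) gives (21). ∎

**Remark 1 (Design parameters).** The constants in (21) do not involve $\ell$, $\xi_0$ or the initial error. A faster performance function shortens the transient, but it has no leading-order effect on the worst-case convergence to zero.

**Remark 2 (Gains that do not vanish).** The obstruction is not caused by the prescribed boundary. Add constants $k_P,k_I>0$ to the gains (6). Without noise, $V+4k_Ie$ is nonincreasing, so the boundary is still respected. Near zero and for small $\varepsilon>0$, (5) shows that $V+4k_Ie-\varepsilon\psi^\top\tilde b$ is a strict Lyapunov function comparable to $e+\beta^2$. This gives local exponential convergence and a local steady-state error $e=O(\sigma^2)$, as for constant gains. The bias gain in [8] does not vanish at zero error, so Theorem 1 does not apply to those filters.

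## V. Numerical Illustration

The simulations in [1] use $\gamma=1$, $k_w=3$, $\bar\delta=1.2$ and $\xi_\infty=0.05$, so that $h_\infty=0.06$. For the semi-direct filter with $\bar\Omega=1$ rad/s, (21) becomes
$$\bar e_0(T)\sim3.87\times10^{-3}\,T^{-1/4},\qquad \bar e_\sigma(\infty)\sim8.03\times10^{-3}\,\sigma^{1/3}.$$
Asymptotically, halving the guaranteed error angle takes $256$ times as long, or a gyro with $64$ times less noise. Setting the leading terms equal to the distance of a $0.1^\circ$ error gives $T\approx7\times10^{14}$ s and $\sigma\approx9\times10^{-13}$ rad/s.

These figures are evaluations of the leading terms, not simulation results or bounds at finite $T$ and $\sigma$. They describe the worst admissible motion and need not be typical of a given flight.

## VI. Conclusion

Sharp limits have been established for complementary filters on $\mathbb{SO}(3)$ whose nonnegative scalar gains vanish with the attitude error. With exact vector measurements and bounded angular speed, the two prescribed performance filters of [1] have a worst-case decay of order $t^{-1/4}$ and a worst-case response to small gyro noise of order $\sigma^{1/3}$. No schedule of gains that are at most proportional to the error distance improves either order for all small initial errors. The leading constants are exact in the isotropic case. For anisotropic weights they are bracketed by explicit bounds, and their exact values remain open.

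## Appendix A

**Proof of Lemma 1**

Write $\tilde R=\mathbf I_3+2q_0[q]_\times+2(qq^\top-\|q\|^2\mathbf I_3)$, so that $\|\tilde R\|_I=\|q\|^2=1-q_0^2$. Since $M$ is symmetric with trace $3$,
$$e=\tfrac12\big(3\|q\|^2-q^\top Mq\big)=\tfrac12q^\top\bar Mq .$$
By (1),
$$\mathcal P_a(M\tilde R)=q_0\big(M[q]_\times+[q]_\times M\big)+Mqq^\top-qq^\top M=[q_0\bar Mq+q\times Mq]_\times .$$
As $q\times Mq=-q\times\bar Mq$, this is the formula for $\psi$. The estimate for $H$ follows from $\tilde R=\mathbf I_3+O(\|q\|)$.

The two terms of $\psi$ are orthogonal, so
$$q_0^2\|\bar Mq\|^2\le\|\psi\|^2\le\|\bar Mq\|^2 .$$
Together with $2\underline\lambda e\le\|\bar Mq\|^2\le2\bar\lambda e$, this proves (4).

Finally, let $z=\tilde b+\omega-K\psi$ and $Y=M\tilde R$. We have
$$\dot M=M[\Omega]_\times-[\Omega]_\times M,\qquad \dot{\tilde R}=\tilde R[\Omega]_\times-[\Omega]_\times\tilde R+\tilde R[z]_\times ,$$
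and therefore
$$\dot Y=Y[\Omega]_\times-[\Omega]_\times Y+Y[z]_\times .$$
Taking the trace and using (1) gives $\dot e=\frac12\psi^\top z$. The antisymmetric part of the first two terms is $[\psi\times\Omega]_\times$, and that of the last is $[Hz]_\times$. This proves (5). ∎
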